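# Local SGD for Near-Quadratic Problems: A Short Proof without a Consensus Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Local SGD, several devices run SGD independently and periodically average their iterates. Sadchikov, Chezhegov, Beznosikov and Gasnikov showed that the leading cost of infrequent averaging depends only on the non-quadratic part of the objective, even when the noise grows with the gradient. We derive their three convergence theorems from a single one-step inequality. The proof uses a potential that interpolates between the error of the mean iterate and the errors of the individual devices, with a weight that counts down to the next communication. No bound on the consensus error is needed. Under strong growth the result also improves: one error term disappears, the admissible stepsize no longer depends on the number of local steps, and the merely convex case is covered.

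## 1 Introduction

Local SGD saves communication by letting each of $M$ devices take $H$ stochastic gradient steps between averagings. For a quadratic objective with identical data and bounded variance, its guarantee depends on the total number of steps but not on $H$ [13]. Sadchikov et al. [7] extended this fact to objectives $F=Q+R$, where $Q$ is a convex quadratic and $R$ is convex. In their rates, the leading term that depends on $H$ carries the smoothness constant of $R$ instead of that of $F$. Their main theorem establishes this under the strong growth condition on the noise.

Their proof follows the usual plan. A descent inequality is proved for the mean iterate, with an error proportional to the *consensus error*, the mean squared distance of the devices from their mean. A second recursion then bounds that error. Under strong growth, each recursion feeds into the other. In [7] this takes six descent lemmas, two variance lemmas, and a comparison of coefficients within each round.

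This paper uses one recursion. Its contributions are the following.

- **(a)** We observe that the mean iterate takes an unbiased stochastic gradient step on a function uniformly close to $F$. The near-quadratic descent inequality thus becomes the textbook inequality for gradient descent (Lemma 2).
- **(b)** We replace the consensus lemma by a time-varying weight in the potential (Lemmas 3 and 4).
- **(c)** We obtain the three theorems of [7] by substituting stepsizes into one bound. Two constants in their printed statements need correcting, as Section 6 shows.
- **(d)** We strengthen the strong growth result and extend it to $\mu=0$.

**Table 1.** Rates for $\mu>0$, up to constant and logarithmic factors. Here $c>0$ is an absolute constant, $b_0$ is given by (3), and the other symbols are defined in Sections 3 and 4.

| Reference | Noise | Consensus lemma | Rate |
|---|---|---|---|
| [13] | uniform | used | $LD^2e^{-c\mu T/L}+\frac{\sigma^2}{\mu MT}+\frac{L\sigma^2}{\mu^2TK}$ |
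| [7] | strong growth | used | $\frac{D^2}{b_0}e^{-c\mu b_0T}+\frac{\sigma^2}{\mu MT}+\frac{\rho L^2\sigma^2}{\mu^3MT^2K}+\frac{\varepsilon L\sigma^2}{\mu^2TK}$ |
| This paper | strong growth | not used | $(1+\rho)LD^2e^{-\frac{c\mu T}{(1+\rho)L}}+\frac{\sigma^2}{\mu MT}+\frac{\varepsilon L\sigma^2}{\mu^2TK}$ |

## 2 Related work

The analysis of Local SGD by a descent lemma and a consensus lemma appears in Stich [9]. It was sharpened in [3, 13] and adapted to unbounded noise in [2, 8, 11]. A particularly compact version, for bounded variance and without the gain from near-quadraticity, is in [12]. The assumptions and target rates below are those of [7], and we know of no other proof of its main theorem.

A second known argument follows each device separately. Woodworth et al. [13] show in this way that Local SGD matches the guarantee of single-machine SGD, and Qin et al. [5] obtain stepsizes independent of $H$ under interpolation. This argument gives no speedup in $M$. In [13], and recently in Patel et al. [4], the two arguments yield separate bounds. Our potential is a convex combination of their two potentials.

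The other ingredients also have precedents. Adding a fixed multiple of the consensus error to a potential is common in decentralized optimization. A weight defined backwards from the end of an epoch appears in the analysis of SVRG by Reddi et al. [6]. Lemma 2 is related to the treatment of gradients at shifted points in [1] and to the smoothing interpretation of decentralized SGD in [14]. The stepsize schedules come from [7, 10, 13]. To our knowledge, what is new is the combination that removes the consensus lemma while keeping the speedup in $M$. The proofs below use no result from these papers.

## 3 Problem formulation

The goal is to minimize $F(x)=\mathbb E_{z\sim\mathcal D}F(x,z)$ over $\mathbb R^d$. We assume that a minimizer $x_*$ exists. All $M$ devices sample from $\mathcal D$. There are $K$ rounds of $H$ steps each, and $T=KH$.

**Algorithm 1 (Local SGD).** Start with $x_0^m=x_0$ for all $m$. For $t=0,\dots,T-1$:

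1. Each device draws an independent $z_t^m\sim\mathcal D$ and computes $y_t^m=x_t^m-\gamma_t\nabla F(x_t^m,z_t^m)$.
2. If $H$ divides $t+1$, set $x_{t+1}^m=\frac1M\sum_jy_t^j$. Otherwise set $x_{t+1}^m=y_t^m$.

We write $\bar x_t=\frac1M\sum_mx_t^m$ and $D=\|x_0-x_*\|$, and assume $D>0$.

## 4 Settings and Notation

**Definition 1.** A differentiable function $h$ is $\mu$-strongly convex and $L$-smooth, where $0\le\mu\le L$, if for all $x,y$
$$\tfrac\mu2\|y-x\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

**Assumption 1 ($\varepsilon$-decomposition [7]).** $F$ is $L$-smooth and $F=Q+R$. The function $Q$ is quadratic and $\mu_Q$-strongly convex, and $R$ is $\mu_R$-strongly convex and $L_R$-smooth.

Then $F$ is $\mu$-strongly convex with $\mu=\mu_Q+\mu_R$. Since $Q$ is convex, $R=F-Q$ is $L$-smooth, so we take $L_R\le L$, as in [7]. Put $\varepsilon=L_R/L$ and $\kappa=L/\mu$.

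**Assumption 2 (Stochastic oracle).** For every $x$,
$$\mathbb E\,\nabla F(x,z)=\nabla F(x),\qquad \mathbb E\|\nabla F(x,z)-\nabla F(x)\|^2\le\sigma^2+\rho\|\nabla F(x)\|^2 .$$

A fraction with zero denominator is read as $+\infty$. Set
$$\gamma_{\max}=\min\Big\{\frac1{6L},\frac1{3\rho L}\Big\}.$$
As in [7], the output is a weighted average of the $\bar x_t$. There the weights are chosen separately in each proof. We always use
$$\tilde x_T=\frac1W\sum_{t=0}^{T-1}w_t\bar x_t,\qquad w_t=\gamma_t\prod_{s=t+1}^{T-1}(1-\gamma_s\mu),\qquad W=\sum_{t=0}^{T-1}w_t, \tag{1}$$
and we write $\mathcal E_T=\mathbb E F(\tilde x_T)-F(x_*)$.

## 5 Convergence Analysis

Assumptions 1 and 2 hold throughout, and the theorems are numbered as in [7]. We begin with bounded variance.

**Theorem 1 (Bounded variance, $\mu>0$).** Let $\rho=0$. If $T\le2\kappa$, take $\gamma_t=\frac1{6L}$. Then
$$\mathcal E_T=O\Big(LD^2e^{-\mu T/(12L)}+\frac{\sigma^2}{\mu MT}+\frac{\varepsilon L\sigma^2}{\mu^2TK}\Big).$$
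If $T>2\kappa$, take $\gamma_t=\frac1{6L}$ for $t\le T/2$ and $\gamma_t=\frac{2}{\mu(12\kappa+t-T/2)}$ afterwards. Then the same bound holds with the last term multiplied by $1+2\ln T$.

The next statement needs no strong convexity.

**Theorem 2 ($\mu=0$).** Let $\rho\ge0$ and take the constant stepsize
$$\gamma=\min\Big\{\gamma_{\max},\ \frac{D\sqrt M}{\sigma\sqrt T},\ \Big(\frac{D^2}{L_R\sigma^2TH}\Big)^{1/3}\Big\},$$
omitting the last entry if $H=1$ or $M=1$. Then
$$\mathcal E_T\le\frac{9\max\{2,\rho\}LD^2}{T}+\frac{9\sigma D}{\sqrt{MT}}+15\Big(\frac{\varepsilon L\sigma^2D^4}{TK}\Big)^{1/3}.$$

*Remark 1.* Theorem 2 of [7] is the case $\rho=0$.

We now come to the main theorem.

**Theorem 3 (Unbounded variance, $\mu>0$).** Let $\rho\ge0$ and $0<b\le\gamma_{\max}$. Take the constant stepsize
$$\gamma=\min\Big\{b,\frac{2\Lambda}{\mu T}\Big\},\qquad\Lambda=\ln\max\Big\{2,\frac{\mu^2D^2T^2M}{\sigma^2}\Big\}.$$
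Then
$$\mathcal E_T\le\frac{3D^2}{b}e^{-\mu bT}+\frac{14\Lambda\sigma^2}{\mu MT}+\frac{48\Lambda^2\varepsilon L\sigma^2}{\mu^2TK}, \tag{2}$$
where the last two terms are absent if $\sigma=0$.

*Remark 2.* Theorem 3 of [7] follows by choosing
$$b=b_0:=\min\Big\{\frac{\mu}{3\rho L^2},\ \frac1{6L},\ \sqrt{\frac{\mu}{6(\mu+L_R)H\rho L^2}}\Big\}, \tag{3}$$
which is at most $\gamma_{\max}$ because $\mu\le L$. The additional term $\rho L^2H\sigma^2/(M\mu^3T^3)$ in that theorem is not needed. Choosing $b=\gamma_{\max}$ instead gives the last row of Table 1, whose exponential term is independent of $H$.

## 6 Discussion

**Why no consensus lemma is needed.** The potential is $\|\bar x_t-x_*\|^2+\lambda V_t$, where $V_t$ is the consensus error. One step creates an error of order $\gamma L_RV_t$. Lowering $\lambda$ by $2\gamma L_R$ pays for it, however large $V_t$ is. At a communication $V_t=0$, so $\lambda$ can be raised again at no cost.

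Both ends of the range $1/M\le\lambda\le1$ matter. At $\lambda=1$ the potential measures each device separately, and there is no error to pay for. Keeping $\lambda\ge1/M$ lets the progress of the individual devices absorb the noise term $\rho\|\nabla F\|^2$. This costs only a constant factor in the term $\sigma^2/M$.

**Two constants in [7].** First, the exponentials in Theorems 1 and 3 of [7] are printed without an absolute constant in the exponent. One is needed: for $F(x)=x^2/2$, $x_0=1$, no noise and stepsizes at most $1/6$, we have $\mathcal E_T\ge\frac12(5/6)^{2T}\gg e^{-T}$. The proofs in [7] give $e^{-\mu T/(12L)}$ and $e^{-\mu b_0T/2}$, and our exponents are at least as good.

Second, the stepsize in Theorem 3 of [7] is printed with $\Lambda/(2\mu T)$, whereas the proof there requires $2\Lambda/(\mu T)$. With the printed value the statement is false. To see this, take
$$d=M=H=1,\qquad x_0=1,\qquad R=0,\qquad F(x,z)=(1+\sqrt2\,z)\,x^2/2,$$
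with $z$ uniform on $\{\pm1\}$. Then $\mu=L=1$, $\rho=2$, $b_0=1/6$, and every $\sigma$ is admissible. Fix $\gamma\in(0,1/6)$ and let $\sigma^2=T^2e^{-2\gamma T}$. For large $T$ the printed stepsize equals $\gamma$.

The iterates are positive, and $\mathbb E x_t^2=q^t$ with $q=1-2\gamma+3\gamma^2\in(e^{-2\gamma},1)$. Any average with deterministic nonnegative weights therefore has expected error at least $q^T/(2T^2)$. The claimed bound is at most $\mathrm{poly}(T)(e^{-cT}+e^{-2\gamma T})$ for an absolute constant $c>0$. This is smaller when $\gamma<c/2$ and $T$ is large.

Nothing proved in [7] is lost by this correction. For every stepsize $\gamma\le b_0$, including the printed one, inequality (8) below is term by term at least as strong as the bound obtained there before $\gamma$ is tuned.

## A Notation

After translating and subtracting a constant, we may assume $x_*=0$ and $F(0)=0$. Thus $F\ge0$. For a tuple $X=(x^1,\dots,x^M)$ with mean $\bar x$, and for $\lambda\in[0,1]$, put
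$$V(X)=\frac1M\sum_m\|x^m-\bar x\|^2,$$
$$\Phi_\lambda(X)=(1-\lambda)\|\bar x\|^2+\frac\lambda M\sum_m\|x^m\|^2=\|\bar x\|^2+\lambda V(X).$$

## B Basic facts

We need only the textbook estimate for a gradient step.

**Lemma 1.** If $h\ge0$ is $\mu$-strongly convex and $L$-smooth, then $\|\nabla h(x)\|^2\le2Lh(x)$, and for $\gamma>0$,
$$\|x-\gamma\nabla h(x)\|^2\le(1-\gamma\mu)\|x\|^2-2\gamma(1-\gamma L)h(x)+2\gamma h(0).$$

*Proof.* The first claim follows from $0\le h(x-\nabla h(x)/L)\le h(x)-\|\nabla h(x)\|^2/(2L)$. For the second, expand the square and use the first claim together with $\langle\nabla h(x),x\rangle\ge h(x)-h(0)+\frac\mu2\|x\|^2$. ∎

## C Descent lemmas

The decomposition $F=Q+R$ is used only in the next lemma.

**Lemma 2.** For every tuple $X$ and $0<\gamma\le1/L$,
$$\Big\|\bar x-\frac\gamma M\sum_m\nabla F(x^m)\Big\|^2\le(1-\gamma\mu)\|\bar x\|^2-2\gamma(1-\gamma L)F(\bar x)+\gamma L_RV(X).$$

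*Proof.* Let $\delta^m=x^m-\bar x$ and
$$h(y)=Q(y)+\frac1M\sum_mR(y+\delta^m).$$
Since $Q$ is quadratic and $\sum_m\delta^m=0$, the function $h$ differs from $\frac1M\sum_mF(y+\delta^m)$ by a constant. Hence $h$ is $\mu$-strongly convex and $L$-smooth, and $\nabla h(\bar x)=\frac1M\sum_m\nabla F(x^m)$.

Average Definition 1 for $R$ over the pairs $(y,y+\delta^m)$. The linear terms cancel, leaving
$$F\le h\le F+\tfrac12L_RV(X).$$
So $h\ge0$, $h(\bar x)\ge F(\bar x)$ and $h(0)\le\frac12L_RV(X)$. Apply Lemma 1 to $h$ at $\bar x$. ∎

We now combine this with the progress of the individual devices.

**Lemma 3.** Fix a tuple $X$, a weight $\lambda\in[1/M,1]$ and a stepsize $0<\gamma\le\gamma_{\max}$. Let $Y$ have entries $y^m=x^m-\gamma\nabla F(x^m,z^m)$ with independent $z^m\sim\mathcal D$, and let $\lambda'=\min\{1,\lambda+2\gamma L_R\}$. Then
$$\mathbb E\,\Phi_\lambda(Y)\le(1-\gamma\mu)\Phi_{\lambda'}(X)-\frac\gamma3F(\bar x)+2\lambda\gamma^2\sigma^2 .$$

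*Proof.* Let $U$ have entries $u^m=x^m-\gamma\nabla F(x^m)$, and put
$$S=(1-\lambda)F(\bar x)+\frac\lambda M\sum_mF(x^m).$$
By convexity, $S\ge F(\bar x)\ge0$. Add Lemma 2, with weight $1-\lambda$, to Lemma 1 for $F$ at each $x^m$, with weight $\lambda/M$. This gives
$$\Phi_\lambda(U)\le(1-\gamma\mu)\Phi_\lambda(X)+(1-\lambda)\gamma L_RV(X)-2\gamma(1-\gamma L)S. \tag{4}$$
The errors $y^m-u^m$ are independent and centered, so
$$\mathbb E\,\Phi_\lambda(Y)-\Phi_\lambda(U)=\Big(\lambda+\frac{1-\lambda}M\Big)\frac1M\sum_m\mathbb E\|y^m-u^m\|^2\le2\lambda\gamma^2\sigma^2+4\gamma^2\rho LS. \tag{5}$$
Here we used $1/M\le\lambda$, Assumption 2 and $\|\nabla F\|^2\le2LF$.

Add (4) and (5). The coefficient of $S$ is $-2\gamma(1-\gamma L-2\gamma\rho L)$, which is at most $-\gamma/3$ because $\gamma L\le\frac16$ and $\gamma\rho L\le\frac13$.

It remains to absorb the term in $V(X)$. Both $1-\lambda$ and $2\gamma L_R$ lie in $[0,1]$, and $1-\gamma\mu\ge\frac12$. Hence
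$$(1-\lambda)\gamma L_R\le\tfrac12\min\{1-\lambda,\,2\gamma L_R\}\le(1-\gamma\mu)(\lambda'-\lambda).$$
The first two terms on the right of (4) therefore sum to at most $(1-\gamma\mu)\Phi_{\lambda'}(X)$. ∎

Iterating Lemma 3 gives the bound behind all three theorems.

**Lemma 4.** Let $\gamma_{\max}\ge\gamma_0\ge\dots\ge\gamma_{T-1}>0$ be deterministic. Put
$$P=\prod_{t=0}^{T-1}(1-\gamma_t\mu),\qquad\theta(\gamma)=\min\Big\{1,\frac1M+2\gamma L_R(H-1)\Big\}.$$
Then
$$\mathcal E_T\le\frac3W\Big(PD^2+2\sigma^2\sum_{t=0}^{T-1}w_t\gamma_t\theta(\gamma_t)\Big). \tag{6}$$

*Proof.* Let $X_t=(x_t^m)_m$ and $Y_t=(y_t^m)_m$, and set $\gamma_T=\gamma_{T-1}$. Let $k_t=H-(t\bmod H)$ be the number of steps until the next averaging. Define
$$\lambda_t=\min\Big\{1,\frac1M+2\gamma_tL_Rk_t\Big\},\qquad\phi_t=\mathbb E\,\Phi_{\lambda_t}(X_t).$$
Apply Lemma 3 conditionally on $X_t$, with $\lambda=\min\{1,\frac1M+2\gamma_tL_R(k_t-1)\}$. Then $\lambda'=\lambda_t$ and $\lambda\le\theta(\gamma_t)$.

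If $k_t>1$, then $X_{t+1}=Y_t$ and $\lambda_{t+1}\le\lambda$. If $k_t=1$, then $X_{t+1}$ has the same mean as $Y_t$ and $V(X_{t+1})=0$. In both cases $\Phi_{\lambda_{t+1}}(X_{t+1})\le\Phi_\lambda(Y_t)$, so
$$\phi_{t+1}\le(1-\gamma_t\mu)\phi_t-\frac{\gamma_t}3\,\mathbb EF(\bar x_t)+2\gamma_t^2\theta(\gamma_t)\sigma^2 .$$
Unrolling from $\phi_0=D^2$, with the weights (1), gives
$$0\le\phi_T\le PD^2-\frac13\sum_tw_t\,\mathbb EF(\bar x_t)+2\sigma^2\sum_tw_t\gamma_t\theta(\gamma_t).$$
Jensen's inequality yields (6). ∎

For a constant stepsize $\gamma\le\gamma_{\max}$ we have $W\ge\gamma TP$, $W\ge\gamma$ and $P\le e^{-\gamma\mu T}$. Thus (6) gives both
$$\mathcal E_T\le\frac{3D^2}{\gamma T}+6\gamma\sigma^2\theta(\gamma) \tag{7}$$
and
$$\mathcal E_T\le\frac{3D^2}\gamma e^{-\gamma\mu T}+\frac{6\gamma\sigma^2}M+12\gamma^2\varepsilon LH\sigma^2 . \tag{8}$$
It remains to substitute stepsizes, using $H/T^2=1/(TK)$.

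## D Proof of Theorem 1

**Case $T\le2\kappa$.** Apply (8) with $\gamma=\frac1{6L}\le\frac1{3\mu T}$.

**Case $T>2\kappa$.** Write $\gamma_t=2/(\mu a_t)$ with $a_t=12\kappa+\max\{0,t-T/2\}$, and let $n=\lceil T/2\rceil$. The stepsizes are nonincreasing and equal $\frac1{6L}$ for $t<n$. Hence $P\le e^{-\mu T/(12L)}\le e^{-1/6}$. The sum defining $W$ telescopes, giving $\mu W=1-P\ge\frac17$.

Since $a_{s-1}\ge a_s-1$, we have $1-\gamma_s\mu\le(1-1/a_s)^2\le(\gamma_s/\gamma_{s-1})^2$. Multiplying over $s>t$ and using $a_{T-1}\ge T/2$ gives
$$w_t\gamma_t\le\gamma_{T-1}^2\le\frac{16}{\mu^2T^2}\qquad\text{for all }t<T.$$
For $t<n$ we also have $w_t\gamma_t=(1-\gamma_0\mu)^{n-1-t}\,w_{n-1}\gamma_{n-1}$. Summing a geometric series over $t<n$ and a harmonic series over $t\ge n$, we get
$$\sum_tw_t\gamma_t^2\le\frac{16}{\mu^2T^2}\Big(\frac1\mu+\sum_{t=n}^{T-1}\gamma_t\Big)\le\frac{16(1+2\ln T)}{\mu^3T^2}.$$
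Insert these estimates and $\theta(\gamma_t)\le\frac1M+2\gamma_t\varepsilon LH$ into (6):
$$\mathcal E_T\le21\mu D^2e^{-\mu T/(12L)}+\frac{672\,\sigma^2}{\mu MT}+\frac{1344(1+2\ln T)\,\varepsilon L\sigma^2}{\mu^2TK}.$$
Since $\mu\le L$, the theorem follows. ∎

## E Proof of Theorem 2

Use (7), and put $A=\sigma D/\sqrt{MT}$ and $B=(\varepsilon L\sigma^2D^4/(TK))^{1/3}$. By the choice of $\gamma$,
$$\frac{3D^2}{\gamma T}\le\frac{3D^2}{\gamma_{\max}T}+3A+3B,\qquad\text{where}\quad\frac1{\gamma_{\max}}=3\max\{2,\rho\}L .$$
If $H=1$ or $M=1$, then $\theta(\gamma)=1/M$ and $6\gamma\sigma^2\theta(\gamma)\le6A$. Otherwise
$$6\gamma\sigma^2\theta(\gamma)\le\frac{6\gamma\sigma^2}M+12\gamma^2L_RH\sigma^2\le6A+12B .$$
Adding the estimates proves the theorem. ∎

## F Proof of Theorem 3

Use (8). If $\sigma=0$, then $\gamma=b$ and (8) is the claim. Otherwise, since $\gamma\le2\Lambda/(\mu T)$, the last two terms of (8) sum to at most
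$$\frac{12\Lambda\sigma^2}{\mu MT}+\frac{48\Lambda^2\varepsilon L\sigma^2}{\mu^2TK}.$$
If $\gamma=b$, the first term of (8) is the first term of (2). If $\gamma=2\Lambda/(\mu T)$, use $e^{-\Lambda}\le\frac12$, $e^{-\Lambda}\le\sigma^2/(\mu^2D^2T^2M)$ and $\Lambda\ge\ln2$ to bound it by
$$\frac{3\mu TD^2}{2\Lambda}e^{-2\Lambda}\le\frac{3\sigma^2}{4\Lambda\mu MT}\le\frac{2\Lambda\sigma^2}{\mu MT}.$$
In both cases (2) follows. ∎
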